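# Limits of Separable Adaptive Regulators for Linear Periodic Systems With an Uncertain Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when adaptive internal models built from finitely separable coefficients can regulate a periodic system whose clock is uncertain. The systems are single-input, single-output, real analytic, minimum phase, and of relative degree one, with a bounded exosystem. The regulators are linear at zero error, and their coefficients are ratios of smooth finitely separable functions. Their finite order, parameterization, and error-driven update law are arbitrary, so the nonmonic design of Zha and Zhang is included.

Exactly three cases occur within this class. If the ideal inputs are finite sums of sinusoids, exact regulation is possible with unknown clock offset and with an unknown rate in a compact range. If they are not, but satisfy a monic linear differential equation with coefficients of abelian type, exact regulation is possible for all offsets but on no interval of rates. A rate error $\epsilon$ then costs only $O(\epsilon)$ in mean-square error. In all other cases, exact regulation fails on every interval of offsets. Each regulator then has, under any given state bound, a positive error floor for almost every sufficiently small rate error. Pendulum, motor, and orbital examples illustrate the boundary.

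## 1 Introduction

An output regulator must contain a model of the signals that it tracks or rejects [1]. For time-invariant systems this model is a bank of oscillators, whose frequencies can be tuned online [2]. For linear time-varying systems the model itself varies with time. Zha and Zhang [5] showed that a fixed finite-dimensional linear model requires the uncertain ideal inputs to span a finite-dimensional space, modulo decaying terms.

Adaptation enlarges this class. The designs in [3, 4] start from a monic differential relation for the ideal input. Its coefficients must be *finitely separable*, that is, finite sums of known time functions with unknown constant weights. The recent design in [6] admits nonmonic relations and regulates a strictly larger class exactly.

These conditions are only sufficient. When one relation fails to be finitely separable, a relation of higher order, another filter, or another parameterization might still succeed. Existing impossibility results do not decide this. They concern fixed linear models [5], monic relations [6, Example 1], or unstructured perturbations of nonlinear systems [7].

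The designs in [3, 4, 6] also evaluate known functions of time, and so rely on a clock shared with the plant. In practice the phase of a periodic excitation may be unknown, and two clocks never run at exactly the same rate. An offset and a rate are two unknown constants, so they fit the problem formulation of [6].

This paper finds the exact limit of the separable approach under these two uncertainties. For real-analytic periodic minimum-phase systems of relative degree one, and for the regulators of Definition 2.1, it makes three contributions.

1. Exact regulation on an interval of offsets is possible if and only if the ideal inputs satisfy a monic equation with coefficients of *abelian type*. These include the trigonometric and elliptic functions without real poles. When the condition holds, the controller of [6] suffices, with a relation built from addition formulas.
2. The same condition decides whether the mean-square error can tend to zero with the rate error, under a uniform state bound. When it fails, every regulator in the class has an error floor that does not shrink with the rate error.
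3. Exact regulation on an interval of rates, however short, is possible if and only if the ideal inputs are finite sums of sinusoids. With an uncertain rate, the exact theory therefore reduces to the time-invariant one.

The passage to a limiting internal model adapts the limit-set argument of [10]. The link between addition formulas and algebraic groups is classical [11, 12, 13]. The main new step is Proposition 4.1, which derives a nonsingular equation on such a group from a realization with arbitrary smooth time functions.

The results do not restrict controllers whose zero-error dynamics are nonlinear, such as those in [8] or the phase-locked schemes surveyed in [9].

## 2 Preliminaries

### 2.1 Problem Formulation

We study the Byrnes–Isidori form

$$
\begin{aligned}
w'&=S(s)w,\\
\xi'&=\alpha(s)\xi+\gamma(s)z_p+b(s)u+p_1(s)w,\\
z_p'&=A_\eta(s)z_p+\beta(s)\xi+P_z(s)w,\\
e&=\xi+Q(s)w,
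\end{aligned}\tag{1}
$$

where $u$ and $e$ are scalars and a prime denotes differentiation in the system time $s$. The controller runs in its own time $t\ge0$, with

$$
s=\omega t+\tau .
$$

We call $\omega>0$ the *rate* and $\tau$ the *offset*. Both a dot and $\mathscr D$ denote $d/dt$.

**Assumption 1 (Standing conditions).** The coefficients of (1) are real analytic and $T$-periodic, and $b>0$. Every exosystem solution is bounded on $\mathbb R$, and $z'=A_\eta z$ is exponentially stable.

An exosystem solution is *admissible* if $\|w\|\le1$ at $s=0$. Only admissible solutions are considered in closed loop.

A *channel* is a real smooth function on $\mathbb R$ that is bounded together with each of its derivatives. Let $\Theta$ be a compact subset of a Euclidean space. A function on $\mathbb R\times\Theta$ is *finitely separable* if it is a finite sum $\sum_i\vartheta_i(\theta)g_i(t)$, with continuous $\vartheta_i$ and channels $g_i$.

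**Definition 2.1 (Separable regulator).** A separable regulator has states $\zeta\in\mathbb R^n$ and $\hat\theta\in\Theta$ satisfying

$$
\dot\zeta=\Xi(t,\hat\theta)\zeta+\rho_1,\qquad
\dot{\hat\theta}=\rho_2,\qquad
u=H(t,\hat\theta)\zeta+\rho_3 .
$$

Call a closed-loop solution on $[0,\infty)$ *$M$-bounded* if $\|(\xi,z_p,\zeta)\|\le M$ throughout. Two conditions are required.

1. For some finitely separable scalar $d\ge d_{\min}>0$, the entries of $d\,\Xi$ and $dH$ are finitely separable.
2. For each $M$ there is a continuous function $\varpi_M$ with $\varpi_M(0)=0$ such that $\|(\rho_1,\rho_2,\rho_3)\|\le\varpi_M(|e|)$ along every $M$-bounded solution.

The terms $\rho_i$ are otherwise arbitrary. The definition includes the relative-degree-one controller of [6] with smooth channels, for any filter, parameter lifting, gain, and dead zone. Monic relations lead to $d\equiv1$.

Define the mean-square error by

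$$
\mathcal E=\limsup_{t\to\infty}\frac1t\int_0^te(t')^2\,dt' .
$$

**Definition 2.2 (Exactness and drift tolerance).** A regulator is *exact at* $(\omega,\tau)$ if, for each admissible $w$, the closed loop has a bounded solution with $e(t)\to0$. It is *drift tolerant* if there is an $M$ with the following property. For $\tau=0$, each admissible $w$, and all $\omega$ near $1$, there are $M$-bounded solutions for which $\mathcal E\to0$ as $\omega\to1$.

**Remark 2.1.** These requirements allow the initial state to depend on the unknown data, which strengthens the impossibility results. The regulators constructed below work from every initial state.

### 2.2 The Ideal-Input Space

For an exosystem solution $w$, let $z_g$ be the unique solution, bounded on $\mathbb R$, of $z_g'=A_\eta z_g+(P_z-\beta Q)w$. As in [6, Proposition 2.1], the corresponding ideal input is

$$
v=\frac{(\alpha Q-Q'-QS-p_1)w-\gamma z_g}{b}.
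$$

With $z=z_p-z_g$ and $u^\star(t)=v(\omega t+\tau)$, one obtains

$$
\dot z=\omega(A_\eta z+\beta e),\qquad
\dot e=\omega\bigl(\alpha e+\gamma z+b(u-u^\star)\bigr).\tag{2}
$$

The functions $v$ form a finite-dimensional space $\mathcal U$, which is invariant under translation by $T$. By Floquet theory, its elements and their derivatives are analytic and almost periodic. We exclude the trivial case $\mathcal U=0$ and write $\mathbf v$ for a row of basis elements.

With a known clock $(\omega,\tau)=(1,0)$, the usual adaptive feedforward law $u=\mathbf v\zeta-k_ee$, $\dot\zeta=-\mathbf v^Te$ with large $k_e$ is always an exact separable regulator. Every obstruction below is therefore caused by the clock.

### 2.3 Functions of Abelian Type

**Definition 2.3 (Abelian type).** A function $f:\mathbb R\to\mathbb C$ belongs to $\mathcal A$ if $f=R\circ\varphi$, where

- $\varphi$ is a continuous $T$-periodic homomorphism from $\mathbb R$ to a connected commutative complex algebraic group $\mathbb G$, written additively;
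- $R$ is a regular function on an affine Zariski-open set $\mathbb G_0\supset\varphi(\mathbb R)$.

The group $\mathbb C^*$ gives the quotients of trigonometric polynomials without real poles. Elliptic curves give the $T$-periodic elliptic functions without real poles.

Taking products of groups places any finite subset of $\mathcal A$ in one finitely generated algebra $\mathcal O(\mathbb G_0)\circ\varphi$. This algebra is closed under differentiation, which is induced by an invariant vector field. Passing to the conjugate group shows that $\mathcal A$ is closed under complex conjugation. Shrinking $\mathbb G_0$ shows that it contains $1/f$ whenever $f\in\mathcal A$ has no real zero. Finally, $\varphi$ extends holomorphically to $\mathbb C$, so every $f\in\mathcal A$ is meromorphic on $\mathbb C$.

**Definition 2.4 (Abelian relation).** The space $\mathcal U$ has an *abelian relation* if there are real-valued $c_j\in\mathcal A$ such that

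$$
v^{(m)}+\sum_{j<m}c_jv^{(j)}=0\qquad\text{for all }v\in\mathcal U.\tag{3}
$$

It is *harmonic* if its elements are finite sums of sinusoids, constants included. Equivalently, (3) holds with constant $c_j$.

## 3 Frozen Internal Models

Section 3.1 converts closed-loop performance into exact signal generation by a linear system. Section 3.2 eliminates the state of that system.

### 3.1 Limits of the Closed Loop

Let $\mathbf g$ collect the channels of a separable regulator. Its translates are relatively compact in the metrizable topology of locally uniform convergence of all derivatives. Suppose that $t_l\to\infty$ and $\mathbf g(\cdot+t_l)\to\mathbf g_\infty$. Replacing $\mathbf g$ by $\mathbf g_\infty$ gives a *frozen model*

$$
\dot\zeta=\Xi_\infty(t,\theta)\zeta,\qquad y=H_\infty(t,\theta)\zeta,\qquad t\in\mathbb R,\tag{4}
$$

with constant $\theta\in\Theta$. Any such $y$ is a *frozen output*. Scalar multiples of frozen outputs are frozen outputs.

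**Lemma 3.1 (Limiting outputs).** Consider $M$-bounded solutions with rates $\omega_l\to\omega>0$, errors $e_l$, and ideal inputs $u_l^\star$. Suppose that $e_l(\cdot+t_l)\to0$ in $L^2_{\rm loc}$ and $u_l^\star(\cdot+t_l)\to y$ locally uniformly. Then $y$ is an output of (4).

*Proof.* Translate the $l$th solution by $t_l$. The inputs and state derivatives are uniformly bounded, so the states converge locally uniformly along a subsequence. Hence $e_l$ and the terms $\rho_i$ tend to zero locally uniformly. The limit of $\hat\theta$ is constant, and $u_l$ tends to an output $y_\infty$ of (4).

Boundedness and stability of the zero dynamics give $z_l\to0$ locally uniformly. Integrating (2) then gives $\int_Jb\,(u_l-u_l^\star)\,dt\to0$ on every compact interval $J$. Since $b$ has a positive lower bound, the continuous function $y_\infty-y$ cannot have a strict sign on any interval. Thus $y=y_\infty$. ∎

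A drifting clock keeps passing through all offsets. The next lemma makes this precise, even when the controller is not periodic.

**Lemma 3.2 (Drift exposes every offset).** Every separable regulator has a frozen model with the following two properties.

1. Fix $M$ and an admissible $w$ with ideal input $v$. Suppose that, for every $\epsilon>0$, there is a non-null set of rates in $(1-\epsilon,1+\epsilon)$ that admit an $M$-bounded solution with zero offset and $\mathcal E<\epsilon$. Then every translate of $v$ is a frozen output.
2. Suppose that the regulator is exact at $(\omega,0)$ for all $\omega$ in an interval $I$. Then, for each $v\in\mathcal U$ and $\tau\in\mathbb R$, the function $v(\omega t+\tau)$ is a frozen output for almost every $\omega\in I$.

*Proof.* See Appendix A.1. ∎

### 3.2 Elimination of the Filter State

Fix a frozen model and drop the subscript $\infty$. Let $\mathcal B$ be the complex algebra generated by $1$, the channels, and their derivatives. It has at most countable dimension. Set

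$$
\ell_0=H,\qquad \ell_{j+1}=\dot\ell_j+\ell_j\Xi,\qquad N_j=d^{j+1}\ell_j .
$$

Then $y^{(j)}=\ell_j\zeta$. By induction, the entries of $N_j$ are finitely separable and belong to $\mathcal B$ for each $\theta$.

Let $\mathcal V\subset\mathcal B$ be spanned, as $\theta$ varies, by the minors of $\operatorname{col}(N_0,\ldots,N_n)$ multiplied by $1,d,\ldots,d^{n+1}$. The empty minor $1$ is included. This space is finite-dimensional.

Call an open interval $J$ *regular* if a basis of $\mathcal V|_J$ has a nowhere vanishing Wronskian. Nonzero elements of $\mathcal V|_J$ then have only zeros of finite order.

Every open interval contains a regular one. To see this, pass to a subinterval on which $\dim\mathcal V|_J$ is minimal. A basis then stays independent on all smaller intervals, so its Wronskian is not identically zero. Shrink the interval once more.

**Lemma 3.3 (One denominator for all derivatives).** For every regular $J$ and every $\theta$, there are $n_0\le n$, a nonzero $\Delta\in\mathcal V|_J$, and $\kappa_{jl}\in\mathcal B$ such that all outputs with this parameter satisfy

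$$
d^{j+1}\Delta\,y^{(j)}=\sum_{l<n_0}\kappa_{jl}\,y^{(l)}\quad\text{on }J,\qquad j\ge0.\tag{5}
$$

For $j=n_0$, this is a nontrivial relation with coefficients in $\mathcal V|_J$.

*Proof.* Let $n_0$ be the least integer for which $N_0,\ldots,N_{n_0}$ are dependent at every point of $J$. Some maximal minor $\Delta$ of the first $n_0$ rows is not identically zero. By regularity, it is nonzero on a dense open subset of $J$.

On that subset, $\ell_{n_0}$ is a smooth combination of the preceding rows. Repeated differentiation shows that every $\ell_j$ is a combination of the same rows. Cramer's rule gives $\Delta N_j=\sum_{l<n_0}\Delta_{jl}N_l$, with minors $\Delta_{jl}\in\mathcal B$. This identity extends to $J$ by continuity. Multiply it by $\zeta$ and set $\kappa_{jl}=d^{l+1}\Delta_{jl}$. ∎

## 4 Necessity and Construction of Abelian Relations

This section shows that a frozen model can generate an interval of translates of $\mathcal U$ only if (3) holds. It then converts (3) into a relation of the kind used in [6].

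Let $\mathcal M$ be the field of quotients of complex-valued analytic functions on $\mathbb R$. For a field $\mathbb C\subset K\subset\mathcal M$, let $K_2$ be the field of quotients of finite sums $\sum_ia_i(t)b_i(\tau)$ with $a_i,b_i\in K$. We say that $f\in\mathcal M$ has an *addition formula* if $f(t+\tau)\in\mathcal M_2$. These functions form a field invariant under translation and reflection.

We use the following fact repeatedly.

**(D)** Let finitely many scalar- or row-valued functions $f_i(x,\sigma)$ be analytic in $\sigma\in\mathbb R$. Suppose that they are linearly dependent in $x$ for uncountably many $\sigma$. Then they are dependent for every $\sigma$, and $\sum_ic_i(\sigma)f_i(x,\sigma)\equiv0$ for some analytic $c_i$ that are not all zero.

Indeed, regard the component index as part of $x$. Each determinant $\det[f_i(x_l,\sigma)]$ is analytic and has uncountably many zeros, so it vanishes identically. The rows $(f_i(x,\cdot))_i$ therefore span a proper subspace over $\mathcal M$.

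**Lemma 4.1 (Removal of the channels).** Let $\mathbf v\ne0$ be a row of analytic functions on $\mathbb R$. Let $\mathcal W$ be a space of continuous functions on an open interval $J$, of at most countable dimension. Suppose that, for uncountably many $\tau$, the rows $\mathbf v^{(j)}(\cdot+\tau)$, $j\le n$, satisfy a nontrivial linear relation on $J$ with coefficients in $\mathcal W$. Then, for some $m\le n$,

$$
\mathbf v^{(m)}=\sum_{j<m}r_j\mathbf v^{(j)},\tag{6}
$$

where every $r_j$ has an addition formula. If $m$ is minimal and the span of the entries of $\mathbf v$ is invariant under translation by $T$, the $r_j$ are $T$-periodic.

*Proof.* Uncountably many of the relations have coefficients in one finite-dimensional subspace, with basis $g_i$. Apply (D), with $\sigma=\tau$, to the functions $g_i(t)\mathbf v^{(j)}(t+\tau)$. Expanding the resulting coefficients in a basis $c_l$ of their span gives

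$$
\sum_{j,l}b_{jl}(t)\,c_l(\tau)\,\mathbf v^{(j)}(t+\tau)=0\quad\text{on }J\times\mathbb R,
$$

with $b_{jl}\in\mathcal W$ not all zero. Now apply (D), with $\sigma=t$, to the functions $c_l(\tau)\mathbf v^{(j)}(t+\tau)$. This replaces the $b_{jl}$ by analytic functions on $\mathbb R$. Since the $c_l$ are independent, the result is a nontrivial relation over $\mathcal M_2$.

The monic relation of least order over $\mathcal M_2$ is unique. The substitutions $(t,\tau)\mapsto(t+\sigma,\tau-\sigma)$ preserve both $\mathcal M_2$ and $\mathbf v(t+\tau)$, so they fix its coefficients. These coefficients are therefore functions of $t+\tau$, which proves (6). Periodicity follows from the same uniqueness. ∎

The next lemma is a form of the classical correspondence between addition formulas and algebraic groups; compare [11, 12]. It is included for completeness.

**Lemma 4.2 (The associated group).** Let finitely many $r_j$ have addition formulas, and let $K$ be the field generated over $\mathbb C$ by all $r_j(\pm t+\sigma)$, $\sigma\in\mathbb R$. Then there are a connected commutative algebraic group $\mathbb G$ and a continuous homomorphism $\varphi:\mathbb R\to\mathbb G$ with Zariski-dense image such that $K=\mathbb C(\mathbb G)\circ\varphi$. In particular, $K$ is finitely generated and closed under differentiation. If the $r_j$ are $T$-periodic, so is $\varphi$.

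*Proof.* See Appendix A.2. ∎

Equation (6) is not yet an abelian relation. Its coefficients may be singular at points of $\varphi(\mathbb R)$, and Section 6.3 shows that such singularities cannot always be removed. The positivity of $d$ supplies the missing information.

**Proposition 4.1 (Necessity).** Suppose that one frozen model has $v(\cdot+\tau)$ as an output for every $v\in\mathcal U$ and every $\tau$ in an open interval $I$. Then $\mathcal U$ has an abelian relation. If $d\equiv1$, then in addition every $v\in\mathcal U$ extends to an entire function.

*Proof.* The function $\Delta$ in (5) does not depend on $j$, and $d$ never vanishes. Appendix A.3 uses these facts to bound the denominators of all derivatives of (6) at once, in each local ring of $\mathbb G$ along $\varphi(\mathbb R)$. A chain condition then gives local monic equations, which are patched into (3). ∎

**Proposition 4.2 (Construction).**

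1. An abelian relation yields a relation

$$
\sum_{j=0}^ma_j(t,\tau)v^{(j)}(t+\tau)=0,\qquad
a_j=\sum_{i=1}^N\theta_i(\tau)a_{ji}(t),\qquad a_m>0,\tag{7}
$$

valid for all $t,\tau\in\mathbb R$ and $v\in\mathcal U$, with real-analytic $T$-periodic $\theta_i$ and $a_{ji}$.

2. If all coefficients of (1) have entries in $\mathcal A$, then $\mathcal U$ has an abelian relation.

*Proof.* For item 1, let $c=R\circ\varphi$ be a coefficient of (3). The rational function $R(x+y)$ on the affine variety $\mathbb G_0\times\mathbb G_0$ is regular on the compact set $\varphi(\mathbb R)^2$. It therefore has finitely many representations $P_i/D_i$, with $P_i,D_i\in\mathcal O(\mathbb G_0)\otimes\mathcal O(\mathbb G_0)$, whose denominators have no common zero on that set. Evaluating at $(\varphi(t),\varphi(\tau))$ gives

$$
c(t+\tau)=\frac{\operatorname{Re}\sum_i\overline{D_i}P_i}{\sum_i|D_i|^2}.
$$

The numerator and denominator have the required separated form, and the denominator is positive. Substitute these expressions into (3) and clear denominators.

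For item 2, write $x_g=\operatorname{col}(w,z_g)$, $x_g'=A_gx_g$, and $v=L_0x_g$. The entries of $A_g$ and $L_0$ lie in a Noetherian subring of $\mathcal A$ that is closed under differentiation. So do those of $L_{j+1}=L_j'+L_jA_g$. Hence some $L_m$ is a combination of its predecessors over this ring. Multiply by $x_g$ and take real parts. ∎

**Remark 4.1.** The monic relation (3), written in the system time, becomes the nonmonic relation (7) in the controller time. Its leading coefficient comes from the denominators of the addition formulas.

## 5 Solvability Under Clock Uncertainty

### 5.1 Unknown Offset and Small Drift

We first recall the controller of [6, Section 3], applied to (7). Set $d_i=a_{mi}$ and $d(t,\theta)=\sum_i\theta_id_i(t)$. Let $\Theta$ be the convex hull of the closed curve $\theta(\mathbb R)$. Then $d\ge d_{\min}>0$ on $\mathbb R\times\Theta$.

Choose a monic Hurwitz polynomial $\mathsf P$ of degree $m$, and define functions $h_{ji}$ by the operator identity

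$$
\mathsf P(\mathscr D)\,d_i-\sum_{j\le m}a_{ji}\mathscr D^j=\sum_{j<m}\mathscr D^jh_{ji}.\tag{8}
$$

Let $(F_0,B_j,C_0)$ be the observer-form realization of $\lambda^j/\mathsf P(\lambda)$, and set $G_i=\sum_jB_jh_{ji}$. The controller is

$$
\begin{aligned}
\dot\zeta_i&=F_0\zeta_i+G_i(t)u,&
u&=\frac{\sum_i\hat\theta_iC_0\zeta_i}{d(t,\hat\theta)}-k_ee,\\
\dot{\hat\theta}&=\operatorname{Proj}_\Theta(\hat\theta,\psi e),&
\psi_i&=d_i(t)u-C_0\zeta_i,
\end{aligned}\tag{9}
$$

where $\operatorname{Proj}_\Theta$ is the Euclidean projection onto the tangent cone of $\Theta$.

**Theorem 5.1 (Offset and drift).** Under Assumption 1, the following statements are equivalent.

- **(a)** Some separable regulator is exact at $(1,\tau)$ for all $\tau$ in some open interval.
- **(b)** Some separable regulator is drift tolerant.
- **(c)** The space $\mathcal U$ has an abelian relation.
- **(d)** A finitely separable nonmonic relation (7) exists.

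If they hold, then (9), with one sufficiently large $k_e$, has bounded solutions for all $\tau$, all $|\omega-1|\le1/2$, and all initial states with $\hat\theta(0)\in\Theta$. The bound is uniform over these clocks and over bounded sets of initial states. Moreover, for a constant $M_e$,

$$
\mathcal E\le M_e|\omega-1|,\qquad\text{and}\qquad e(t)\to0\ \text{ if }\omega=1.\tag{10}
$$

If they fail, then for every separable regulator and every $M$ there are an admissible $w$ and an $\epsilon>0$ with the following property. For almost every $\omega\in(1-\epsilon,1+\epsilon)$, every $M$-bounded solution with $\tau=0$ satisfies

$$
\mathcal E\ge\epsilon.\tag{11}
$$

*Proof.* Proposition 4.2 gives (c)⇒(d). Appendix A.4 derives boundedness and (10) from (d), and hence also (a) and (b).

Assume (a). Translation by $T$ is an isometry of the finite-dimensional space $\mathcal U$ in the supremum norm. Thus there are $t_l\in T\mathbb N$, $t_l\to\infty$, such that $v(\cdot+t_l)\to v$ uniformly for all $v\in\mathcal U$. Pass to a subsequence along which the channels converge. Lemma 3.1 and scaling verify the hypothesis of Proposition 4.1, which gives (c).

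Finally, suppose that (c) fails, and take the frozen model of Lemma 3.2. By Proposition 4.1, some $v\in\mathcal U$ has a translate that is not a frozen output. After scaling, $v$ comes from an admissible $w$. The hypothesis of Lemma 3.2(1) must then fail for every $M$. This is (11), and it excludes (b). ∎

**Remark 5.1.** The floor in (11) depends on the regulator, so it is compatible with practical regulation by higher gain. It cannot be removed by reducing the rate error. The proof also shows that a regulator with $d\equiv1$ can satisfy (a) or (b) only if all ideal inputs are entire.

### 5.2 Unknown Rate

**Theorem 5.2 (Reduction to sinusoids).** Let Assumption 1 hold, and let $I\subset(0,\infty)$ be a compact interval of positive length. Some separable regulator is exact at $(\omega,0)$ for all $\omega\in I$ if and only if $\mathcal U$ is harmonic. In that case one time-invariant regulator works for all $\omega\in I$, all offsets, and all initial states with $\hat\theta(0)\in\Theta$.

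*Proof.* Sufficiency is the familiar case of unknown frequencies. If (3) has constant coefficients, then

$$
u^{\star(m)}+\sum_{j<m}c_j\omega^{m-j}u^{\star(j)}=0 .
$$

Use (9) with constant channels and the parameter vector $(1,\omega,\ldots,\omega^m)$. Appendix A.4 applies with a constant comparison parameter and no drift terms.

For necessity, fix $v\in\mathcal U$. Take the frozen model of Lemma 3.2, a regular interval $J$, and a point $t_*\in J$. Since the Wronskian is nonzero, $\mathcal V|_J$ has a basis

$$
g_i(t)=(t-t_*)^i+O(|t-t_*|^k),\qquad 0\le i<k .
$$

Fix $\tau$. By Lemmas 3.2 and 3.3, the functions

$$
g_i(t)\,v^{(j)}(\omega t+\tau),\qquad i<k,\quad j\le n,
$$

are dependent on $J$ for almost every $\omega\in I$. By (D), they are dependent for every real $\omega$. This holds for each $\tau$.

We may therefore set $\tau=-\omega t_*$ and $t=t_*+s/\omega$, and let $\omega\to\infty$. Then $\omega^ig_i(t_*+s/\omega)\to s^i$. Normalize the coefficient vectors in this rescaled basis and pass to a convergent subsequence. This gives

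$$
\sum_{i,j}c_{ij}\,s^iv^{(j)}(s)=0,\qquad s\in\mathbb R,
$$

with constants $c_{ij}$ not all zero.

Let $i$ be the largest index with some $c_{ij}\ne0$. Dividing by $s^i$ shows that $\sum_jc_{ij}v^{(j)}(s)\to0$ as $s\to\infty$. This function is almost periodic, so it vanishes identically. Thus $v$ is a bounded solution of a nontrivial constant-coefficient equation, and hence a finite sum of sinusoids. ∎

The two theorems give the following classification for separable regulators.

| Ideal-input space | Exact for unknown offset | Exact for unknown rate | Mean-square error as $\omega\to1$ |
|---|---|---|---|
| Harmonic | Yes | Yes | $0$ |
| Abelian relation, not harmonic | Yes | No | $O(\lvert\omega-1\rvert)$ |
| No abelian relation | No | No | Floor (11) |

## 6 Illustrative Examples

In all examples, the physical parameters are known and only the clock is uncertain.

### 6.1 A Pendulum System

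The pendulum in [6, Section 6.1] has trigonometric coefficients, so Proposition 4.2 gives an abelian relation. With $D=d/ds$ and the constant $\lambda>0$ of that example, its ideal inputs satisfy

$$
(D+\lambda)v=(D^2+1.6)(D+1)w_1,\qquad w_1''+(1.6+0.2\cos2s)w_1=0 .
$$

If $\mathcal U$ were harmonic, each nonzero $w_1$ would be a finite sum of sinusoids. Its highest frequency $\Omega$ would leave an uncancelled term of frequency $\Omega+2$ in the second equation. The pendulum therefore belongs to the middle row of the table.

### 6.2 A DC Motor

For the motor in [6, Section 6.2], the ideal inputs satisfy $v'+v=-300w_1$. Here $w_1$ ranges over the combinations of the real and imaginary parts of

$$
y(s)=\exp\Bigl(i\int_0^s\nu\Bigr),\qquad \nu=2e^{\mu h},\qquad h(s)=\tfrac12\bigl(\sin2s+\sin\sqrt2s\bigr).
$$

**Proposition 6.1.** For each fixed $\mu\ne0$, no separable regulator is exact for this motor at $(1,\tau)$ for all $\tau$ in an open interval. The same holds for $h(s)=\sin2s$, so this periodic variant belongs to the last row of the table.

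*Proof.* Suppose that such a regulator exists. Choose $t_l\to\infty$ so that $h(\cdot+t_l)\to h$ uniformly and so that $y(t_l)$ and the translated channels converge. Then $y(\cdot+t_l)$ converges boundedly and locally uniformly to a unimodular multiple of $y$. Hence every ideal input is the limit of the translates by $t_l$ of some ideal input.

Lemmas 3.1, 3.3, 4.1, and 4.2 use periodicity only for coefficient bounds and for their conclusions about periodicity. They show that the derivatives of the ideal inputs, and hence those of $y$, span a finite-dimensional space over a field $K$ as in Lemma 4.2. We may include $h'$ among the generators of $K$.

Since $\nu'=\mu h'\nu$, the quotient $y^{(j)}/y$ is a polynomial in $\nu$ over $K$ of degree exactly $j$. Thus $\nu$ is algebraic over $K$, and so are all its translates.

Choose $\sigma_1,\sigma_2,\ldots$ so that the numbers $e^{2i\sigma_l}$ are independent over $\mathbb Q$. Distinct monomials in the $\nu(\cdot+\sigma_l)$ are exponentials of entire functions with nonconstant differences. Borel's theorem [16] states that such exponentials are linearly independent over $\mathbb C$. The translates are therefore algebraically independent, which contradicts the finite generation of $K$. ∎

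### 6.3 Periodic Disturbance Waveforms

Consider $e'=u-f(s)w$ with $w'=0$, so that $\mathcal U=\mathbb Rf$.

**An elliptic waveform.** Let $f=\operatorname{dn}s$ with modulus in $(0,1)$, which is proportional to the angular velocity of a whirling pendulum. Then $f\in\mathcal A$, so Theorem 5.1 gives exact regulation for every offset. Since $f$ has complex poles, Remark 5.1 excludes every regulator with $d\equiv1$. The nonmonic structure is essential here.

**A Keplerian waveform.** Let $f=\sin E$, where $E-\varepsilon\sin E=s$ and $0<\varepsilon<1$. This is a scaled coordinate of motion on an elliptic orbit. It has no abelian relation.

Indeed, $f^{(j)}=R_j(e^{iE})$ with rational $R_j$. For $j\ge1$, the function $R_j$ has a pole of order $2j-1$ where $\cos E=1/\varepsilon$. The $R_j$, $j\ge0$, are therefore linearly independent. A relation (3), with $c_m=1$, would continue to

$$
\sum_{j\le m}c_j(E-\varepsilon\sin E)\,R_j(e^{iE})=0,\qquad E\in\mathbb C .
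$$

By Picard's theorem, Kepler's equation has infinitely many complex roots for some real $s$. No two of them differ by a multiple of $2\pi$. The rational function $\sum_jc_j(s)R_j$ would have infinitely many zeros, a contradiction.

**An addition formula is not necessary.** The function $f=e^{\sin s}$ satisfies the abelian relation $f'=(\cos s)f$. It has no addition formula, by Lemma 4.2 and the independence argument in Proposition 6.1.

**An addition formula is not sufficient.** Rescale $\operatorname{sn}$ to have real period $2\pi$, and let $f=\operatorname{sn}s/\sin s$. This function is analytic on $\mathbb R$ and has an addition formula. Suppose that it satisfies (3).

Adjoin the elliptic curve $\mathbb E$ of $\operatorname{sn}$ and the group $\mathbb C^*$ as factors to the group of the coefficients. Then pass to the Zariski closure of $\varphi(\mathbb R)$. Its projection to $\mathbb E\times\mathbb C^*$ is onto, because no one-dimensional algebraic group maps onto both factors. In particular, the projection is open.

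By Zariski density, the relation persists along the translated curves $x+\varphi(s)$. Choose $x$ near zero with projection $(\delta,1)$, where $\delta\ne0$ is small. Then $\operatorname{sn}(s+\delta)/\sin s$ solves a monic equation with coefficients analytic near $s=0$. This is impossible, since it has a pole there.

## 7 Conclusion

For real-analytic periodic minimum-phase systems of relative degree one, the reach of separable adaptive regulators under clock uncertainty has been determined. An abelian relation is necessary and sufficient both for exact regulation with an unknown offset and for tolerance of small drift. The nonmonic controller of [6] attains this boundary, and no other regulator in the class exceeds it. With an unknown rate, only harmonic ideal inputs can be regulated exactly. Higher relative degree, a full classification for nonperiodic systems, and the best order in (10) remain open.

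## Appendix A Proofs of the Main Results

### A.1 Proof of Lemma 3.2

There is a $\mathbf g_\infty$ such that

$$
Z_\eta=\{k\in\mathbb N:\operatorname{dist}(\mathbf g(\cdot+k),\mathbf g_\infty)<\eta\}
$$

has positive upper density for every $\eta>0$. Otherwise, compactness would cover $\mathbb N$ by finitely many sets of density zero. Use this $\mathbf g_\infty$ to define the frozen model.

Fix $v$, $\tau$, and $\eta$, and set

$$
\Psi(s)=\max\bigl\{0,\ 1-\eta^{-1}\|v(\cdot+s)-v(\cdot+\tau)\|_\infty\bigr\}.
$$

This function is almost periodic, takes values in $[0,1]$, and equals $1$ at $\tau$. Its mean $\overline\Psi$ is therefore positive.

Weyl's theorem [15, Chapter 1, Theorem 4.1] states that, for distinct integers $k_i$, the sequence $(xk_i)$ is uniformly distributed modulo one for almost every $x$. Apply it to each of the countably many nonzero frequencies of $\Psi$, and approximate $\Psi$ uniformly by trigonometric sums. For almost every $\omega$, the averages of $\Psi(\omega k)$ over $k\in Z_\eta$ then tend to $\overline\Psi$. For these rates, the set

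$$
Z_{\eta,\omega}=\{k\in Z_\eta:\|v(\cdot+\omega k)-v(\cdot+\tau)\|_\infty<\eta\}
$$

has upper density at least $c_\eta=\overline\Psi\cdot\overline{\operatorname{dens}}\,Z_\eta>0$. This bound does not depend on $\omega$. Discard the exceptional null sets for all $\eta=1/l$, $l\ge1$.

For item 2, scale $v$ so that it comes from an admissible $w$. Choose $t_l\in Z_{1/l,\omega}$ tending to infinity, and apply Lemma 3.1.

For item 1, note that the integers $k\ge l$ with $\int_{k-l}^{k+l}e^2\ge1/l$ have upper density at most $2l^2\mathcal E$. By hypothesis, there are a nonexceptional $\omega_l$ with $|\omega_l-1|<1/l$ and an $M$-bounded solution with $2l^2\mathcal E<c_{1/l}$. Hence some $t_l\in Z_{1/l,\omega_l}$ with $t_l\ge l$ satisfies $\int_{t_l-l}^{t_l+l}e^2<1/l$. Also $v(\omega_lt+\omega_lt_l)\to v(t+\tau)$ locally uniformly. Lemma 3.1 completes the proof. ∎

### A.2 Proof of Lemma 4.2

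*Finite generation.* Let $r$ be one of the functions $r_j(\pm t)$. Its addition formula places $r(\cdot+\tau)$ in a fixed finitely generated field $K^0$ for all $\tau$ outside a countable set $Z$. Choose $\sigma\notin Z-Z$. For $\tau\in Z$, the function $r(\cdot+\tau)$ lies in the translate of $K^0$ by $\sigma$. Thus $K$ is a subfield of a finitely generated field, and so is finitely generated.

*Addition within $K$.* This step is a separate-rationality argument in the spirit of [14]. For $f\in K$, write

$$
f(t+\tau)\sum_ia_i(t)b_i(\tau)=\sum_i\tilde a_i(t)b_i(\tau),
$$

where the $b_i$ are linearly independent over $\mathbb C$ and the $a_i$ are not all zero. For each $\tau$ away from the poles of the $b_i$, this is a homogeneous linear equation over $K$ in the unknowns $(a_i,\tilde a_i)$. The system has a nonzero solution in $\mathcal M$, and hence one in $K$. Independence of the $b_i$ keeps the denominator nonzero.

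Regrouping and repeating the argument in the other variable gives $f(t+\tau)\in K_2$. By reflection, $f(t-\tau)\in K_2$ as well.

*The group.* Let $Y$ be a smooth irreducible variety with function field $K$, so that $K_2=\mathbb C(Y\times Y)$. The embedding $f\mapsto f(t+\tau)$ defines a commutative and associative rational map $\mathsf m:Y\times Y\dashrightarrow Y$. The maps $(x,y)\mapsto(\mathsf m(x,y),y)$ and $(x,y)\mapsto(x,\mathsf m(x,y))$ are birational, with inverses supplied by subtraction.

Weil's theorem [13] states that a variety with an associative rational law for which these two maps are birational is birational to a connected algebraic group with that law. Call this group $\mathbb G$.

*The homomorphism.* The coordinate functions of an affine open subset of $\mathbb G$ belong to $K$. Away from their discrete set of poles, evaluation at $t$ defines a point $\varphi(t)\in\mathbb G$. The image is Zariski dense, since a nonzero element of $K$ does not vanish identically.

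By construction, $\varphi(t+\tau)=\varphi(t)+\varphi(\tau)$ on a dense open set, and hence wherever the three terms are defined. The formula $\varphi(t)=\varphi(t+\tau)-\varphi(\tau)$ extends $\varphi$ across the poles to a continuous homomorphism. If the $r_j$ are $T$-periodic, so are the coordinates of $\varphi$. ∎

### A.3 Proof of Proposition 4.1

*Step 1: The minimal equation.* Take $\dim\mathcal U$ copies of the model with independent parameters, and add their outputs. This is again a model of the form (4), whose denominator is the product of the individual denominators. We may therefore assume that, for each $\tau\in I$, one parameter value generates all entries of $\mathbf v(\cdot+\tau)$.

Lemmas 3.3 and 4.1 give (6), with minimal $m$ and periodic $r_j$. Take $K$, $\mathbb G$, and $\varphi$ from Lemma 4.2. Differentiating (6) gives

$$
\mathbf v^{(j)}=\sum_{i<m}r_{ji}\mathbf v^{(i)},\qquad r_{ji}\in K,\quad j\ge0.\tag{12}
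$$

For $c\in\mathbb C$, let $\mathcal O_c\subset K$ correspond to the local ring of $\mathbb G$ at $\varphi(c)$. We use four properties.

- Since $\mathbb G$ is smooth, $\mathcal O_c$ is a Noetherian unique factorization domain.
- It is closed under differentiation, its elements are analytic near $c$, and its nonunits vanish at $c$.
- The map $f\mapsto f(\cdot+\tau)$ carries $\mathcal O_c$ onto $\mathcal O_{c-\tau}$.
- By Zariski density, each element of $K$ lies in $\mathcal O_c$ for all but countably many $c$.

*Step 2: Choice of the offset.* Fix $c\in\mathbb R$ and a regular interval $J\subset c-I$. Let $K\mathcal B$ be the $K$-span of $\mathcal B|_J$, where functions are identified if they agree off a discrete set. From a countable spanning set of $\mathcal B|_J$, extract a $K$-basis $(f_k)$ of $K\mathcal B$. For all but countably many $t_0\in J$, the following statements hold with $\tau=c-t_0$.

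**(A)** The rows $\mathbf v^{(i)}(\cdot+\tau)$, $i<m$, satisfy no nontrivial relation on $J$ with coefficients in $K\mathcal B$.

**(B)** The space $\mathcal B|_J$ is contained in the free module $\mathcal F=\bigoplus_k\mathcal O_{t_0}f_k$.

For (A), write the finitely many generators of $K$ as quotients of analytic functions. Clearing denominators puts the coefficients of any such relation in one fixed space of smooth functions, of at most countable dimension. By Lemma 4.1, uncountably many exceptions would contradict the minimality of $m$.

For (B), the coordinates of the countable spanning set form a countable subset of $K$. They all lie in $\mathcal O_{t_0}$ for all but countably many $t_0$.

Fix such a $t_0$, and write $\tilde r_{ji}=r_{ji}(\cdot+\tau)$.

*Step 3: A uniform bound on denominators.* Apply (5) to $\mathbf v(\cdot+\tau)$ and substitute (12). By (A),

$$
d^{j+1}\Delta\,\tilde r_{ji}=\sum_{l<n_0}\kappa_{jl}\,\tilde r_{li}\qquad\text{for all }j\ge0,\ i<m.\tag{13}
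$$

Let $q\in\mathcal O_{t_0}$ be a nonzero common denominator of the $\tilde r_{ji}$ with $j\le\max\{m,n_0\}$. Differentiation shows that every $\tilde r_{ji}$ belongs to $\mathcal O_{t_0}[1/q]$.

Fix $j,i$ with $\tilde r_{ji}\ne0$, and write $q\tilde r_{ji}=q_1/q_2$ in lowest terms. Every prime factor of $q_2$ divides $q$. By (13) and (B),

$$
q_1\,d^{j+1}\Delta\in q_2\mathcal F,\qquad d^{j+1}\Delta\in\mathcal F .
$$

Since $\mathcal F$ is free and $q_1,q_2$ are coprime, comparison of coordinates gives

$$
d^{j+1}\Delta\in q_2\mathcal F.\tag{14}
$$

Let $n_\Delta$ be the order of vanishing of $\Delta$ at $t_0$. It is finite because $J$ is regular. Elements of $\mathcal F$ are smooth near $t_0$, and $d(t_0)>0$. Thus (14) shows that $q_2$ vanishes to order at most $n_\Delta$ at $t_0$.

Each prime factor of $q_2$ vanishes at $t_0$. Hence $q_2$ has at most $n_\Delta$ prime factors, counted with multiplicity, and so divides $q^{n_\Delta}$. It follows that

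$$
q^{n_\Delta+1}\tilde r_{ji}\in\mathcal O_{t_0}\qquad\text{for all }j,i .
$$

All rows $(\tilde r_{j0},\ldots,\tilde r_{j,m-1})$ therefore lie in one finitely generated $\mathcal O_{t_0}$-module. By the ascending chain condition, some row is an $\mathcal O_{t_0}$-combination of its predecessors. Translating back and using (12), we obtain a monic equation for $\mathbf v$ with coefficients in $\mathcal O_c$.

*Step 4: Patching.* Take a nonempty affine open subset of $\mathbb G$, with complement $W$. The set $W-\varphi(\mathbb R)$ has measure zero, because $W$ has real codimension at least two. A suitable translate $\mathbb G_0$ of the affine set therefore contains $\varphi(\mathbb R)$.

For each real $c$, clear denominators in the equation from Step 3. This gives an operator $L_c$ that annihilates $\mathcal U$, has coefficients in $\mathcal O(\mathbb G_0)\circ\varphi\subset\mathcal A$, and has a leading coefficient $q_c$ with $q_c(c)\ne0$.

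By periodicity, finitely many $q_c$ have no common real zero. Differentiate the corresponding equations until they have the same order, which leaves their leading coefficients unchanged. The real part of

$$
\Bigl(\sum_c|q_c|^2\Bigr)^{-1}\sum_c\overline{q_c}\,L_c
$$

is then an abelian relation.

*Step 5: The case $d\equiv1$.* Let $c\in\mathbb C$ and take any regular $J$. Choose $\tau\in I$ so that (A) and (B) hold with the complex number $t_0=c-\tau$. The derivation of (14) is unchanged. It now shows that every $q_2$ divides one fixed nonzero coordinate of $\Delta$.

The chain condition again gives a monic equation with coefficients holomorphic near $c$. Every local solution of (6) near $c$ satisfies (12), and hence this equation. Local solutions of (6) therefore continue analytically along every path in $\mathbb C$. By the monodromy theorem, they are entire. ∎

### A.4 Proof of the Estimate (10)

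We adapt the storage argument of [6, Theorem 3.1] to a moving comparison parameter. Local existence and uniqueness for the projected system are as in that theorem. Stack the filters as $\dot\zeta=F\zeta+G(t)u$, write $C(\theta)\zeta=\sum_i\theta_iC_0\zeta_i$, and define

$$
Z(t,\sigma)=\int_{-\infty}^te^{F(t-t')}G(t')v(t'+\sigma)\,dt' .
$$

Both $Z$ and $\partial_\sigma Z$ are bounded. For fixed $\sigma$, relations (7) and (8) show that the two sides of

$$
d(t,\theta(\sigma))\,v(t+\sigma)=C(\theta(\sigma))Z(t,\sigma)\tag{15}
$$

have the same image under $\mathsf P(\mathscr D)$. Both are bounded on $\mathbb R$ and $\mathsf P$ is Hurwitz, so (15) holds.

Put $\epsilon=|\omega-1|$ and $\sigma(t)=(\omega-1)t+\tau$. Let $\theta^\star=\theta(\sigma(t))$ and $\zeta^\star=Z(t,\sigma(t))$. Then

$$
\dot\theta^\star=O(\epsilon),\qquad \dot\zeta^\star=F\zeta^\star+Gu^\star+O(\epsilon).
$$

Here and below, implied constants are independent of $k_e$, the clock, the admissible $w$, and the initial state. With $\tilde\theta=\hat\theta-\theta^\star$ and $\tilde\zeta=\zeta-\zeta^\star$, equations (9) and (15) give

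$$
d(t,\theta^\star)(u-u^\star)=C(\theta^\star)\tilde\zeta-k_e\,d(t,\hat\theta)e-\psi^T\tilde\theta.\tag{16}
$$

Set $\chi=\operatorname{col}\bigl(z,\ \tilde\zeta-Ge/(\omega b)\bigr)$ and $p=d(t,\theta^\star)/(\omega b)$. The function $p$ is bounded above and away from zero, and $\dot p$ is bounded. From (2) and (16),

$$
\begin{aligned}
\dot\chi&=A_\chi\chi+O(|e|+\epsilon),\qquad
A_\chi=\begin{bmatrix}\omega A_\eta&0\\-G\gamma/b&F\end{bmatrix},\\
p\,\dot e&=-k_e\,d(t,\hat\theta)e-\psi^T\tilde\theta+O(\|\chi\|+|e|).
\end{aligned}
$$

The bounded triangular matrix $A_\chi$ is exponentially stable, uniformly over the clocks considered. Hence $\dot P+A_\chi^TP+PA_\chi=-I$ has a uniformly bounded and uniformly positive definite solution. Let

$$
V=\chi^TP\chi+\tfrac12pe^2+\tfrac12\|\tilde\theta\|^2 .
$$

Since $\theta^\star\in\Theta$ and $\Theta$ is compact and convex, the projection gives $\tilde\theta^T\dot{\tilde\theta}\le e\,\psi^T\tilde\theta+O(\epsilon)$. The terms containing $\psi$ cancel in $\dot V$, so

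$$
\dot V\le-\|\chi\|^2-k_ed_{\min}e^2+M_1\bigl(\|\chi\||e|+e^2+\epsilon\|\chi\|+\epsilon\bigr).
$$

For sufficiently large $k_e$, Young's inequality yields

$$
\dot V\le-\tfrac12\bigl(\|\chi\|^2+e^2\bigr)+M_2\epsilon .
$$

Because $\tilde\theta$ is bounded, this bounds $V$ uniformly for bounded initial data. All states and the input are therefore bounded, and the solution is global. Integration gives $\mathcal E\le2M_2\epsilon$. If $\epsilon=0$, then $e\in L^2$ and $\dot e$ is bounded, so $e(t)\to0$. ∎

## References

[1] B. A. Francis and W. M. Wonham. The internal model principle of control theory. *Automatica*, 12(5):457–465, 1976.

[2] A. Serrani, A. Isidori, and L. Marconi. Semi-global nonlinear output regulation with adaptive internal model. *IEEE Transactions on Automatic Control*, 46(8):1178–1194, 2001.

[3] Z. Zhang and A. Serrani. Adaptive robust output regulation of uncertain linear periodic systems. *IEEE Transactions on Automatic Control*, 54(2):266–278, 2009.

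[4] X. Yang and J. Huang. A framework for nonlinear output regulation for time-varying uncertain systems. In *Proceedings of the 49th IEEE Conference on Decision and Control*, pages 5396–5401, 2010.

[5] J. Zha and Z. Zhang. Robust output regulation of uncertain linear time-varying systems. arXiv:2601.17464, 2026.

[6] J. Zha and Z. Zhang. Adaptive robust output regulation of uncertain linear time-varying systems. arXiv:2611.15500, 2026.

[7] M. Bin, D. Astolfi, and L. Marconi. About robustness of control systems embedding an internal model. *IEEE Transactions on Automatic Control*, 68(3):1306–1320, 2023.

[8] L. Marconi, L. Praly, and A. Isidori. Output stabilization via nonlinear Luenberger observers. *SIAM Journal on Control and Optimization*, 45(6):2277–2298, 2007.

[9] M. Bodson. Rejection of periodic disturbances of unknown and time-varying frequency. *International Journal of Adaptive Control and Signal Processing*, 19:67–88, 2005.

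[10] C. I. Byrnes and A. Isidori. Limit sets, zero dynamics, and internal models in the problem of nonlinear output regulation. *IEEE Transactions on Automatic Control*, 48(10):1712–1723, 2003.

[11] P. Painlevé. Sur les fonctions qui admettent un théorème d'addition. *Acta Mathematica*, 27:1–54, 1903.

[12] E. Baro, J. de Vicente, and M. Otero. Locally $\mathbb C$-Nash groups. arXiv:1707.08171.

[13] A. Weil. On algebraic groups of transformations. *American Journal of Mathematics*, 77:355–391, 1955.

[14] R. S. Palais. Some analogues of Hartogs' theorem in an algebraic setting. *American Journal of Mathematics*, 100:387–405, 1978.

[15] L. Kuipers and H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, 1974.

[16] É. Borel. Sur les zéros des fonctions entières. *Acta Mathematica*, 20:357–396, 1897.
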